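# The Guarded Fragment with Nested Congruences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiuk proved that the equality-free Guarded Fragment stays decidable with nested equivalence relations $E_1\subseteq\dots\subseteq E_K$. We ask whether predicates may also relate the equivalence classes themselves. To this end, each argument position of a predicate may be declared invariant under some $E_j$; such predicates may not serve as guards. Write $E_0$ for equality. Let $I\ni0$ be the set of levels available to argument positions, and $U$ the set of levels at which a formula may demand that two given elements be equivalent. We show that satisfiability is decidable exactly when there are no $u\in U$ and $j\in I$ with $u\le j<K$. For $K\ge1$, every decidable case has the finite model property and is $(K{+}2)$-ExpTime-complete. The Two-Variable Fragment with unary and binary predicates needs no restriction on equivalence atoms. There, invariance up to level $c$ raises the complexity from NExpTime-complete to $(c{+}1)$-NExpTime-complete, however many equivalences are present.

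## 1 Introduction

Nested equivalence relations describe objects that are grouped repeatedly: processes run on hosts, and hosts stand in sites. The groups usually have relationships of their own. Hosts are joined by cables, and sites have peering agreements.

When the domain consists of processes, a cable is a binary relation that depends only on the hosts of its arguments. In other words, "same host" must be a *congruence* for that relation. Guarded formulas can require this of a unary predicate, but the congruence axiom for a binary predicate is not guarded. We determine when such axioms can be added.

**Previous work.** The Guarded Fragment (GF) [1] has the finite model property and is 2-ExpTime-complete, also with equality [10]. Fiuk [4] showed that equality-free GF with $K$ nested equivalences has the finite model property and is $(K{+}2)$-ExpTime-complete, and that equality makes it undecidable. The Two-Variable Fragment ($\mathrm{FO}^2$) with any number of nested equivalences is NExpTime-complete [7]. In both papers the free predicates apply to elements only.

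### 1.1 Our Contribution

**Nested congruences.** Structures interpret the *distinguished* symbols $E_0\subseteq E_1\subseteq\dots\subseteq E_K$ as equivalence relations, with $E_0$ the equality. Every other predicate $R$ has a *profile* $(l_1,\dots,l_r)\in[0,K]^r$, and structures must satisfy
$$R(x_1,\dots,x_r)\wedge\textstyle\bigwedge_i x_iE_{l_i}y_i\;\to\;R(y_1,\dots,y_r).$$
A predicate is *plain* if its profile consists of zeros. Terms are variables and constants.

**Definition 1.** Formulas are generated, in negation normal form, by the following rules.

1. Literals, $\top$ and $\bot$ are formulas, and formulas are closed under $\wedge$ and $\vee$.
2. If $\psi$ is a formula, so are $\exists y\,\psi$ and $\exists y{\in}[t]_k\,\psi$. The latter means $\exists y\,(tE_ky\wedge\psi)$, where $t$ is a term other than $y$.
3. If $\psi$ is a formula, so is $\forall\bar y\,(\gamma\to\psi)$, where the *guard* $\gamma$ is a plain or distinguished atom containing $\bar y$ and all free variables of $\psi$.

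An unnegated literal $tE_kt'$ introduced by rule 1 is an *identification at level $k$*. For $I,U\subseteq[0,K]$ with $0\in I$, the logic $\mathrm{GF}[K;I,U]$ allows profile entries from $I$ and identifications at levels from $U$. The *width* of a formula is the maximum of its number of variables and its arities.

Thus every $E_k$ may be used as a guard, under negation, and as the range of an existential quantifier. Only identifications are restricted. Existential quantifiers are left unguarded, since fresh plain guards can always be supplied. The equality-free logic of [4] is contained in $\mathrm{GF}[K;\{0\},[1,K]]$.

**Undecidability.** Call $(I,U)$ *tame* if there are no $u\in U$ and $j\in I$ with $u\le j<K$.

**Proposition 2.** *If $(I,U)$ is not tame, then satisfiability and finite satisfiability are undecidable for the constant-free sentences of $\mathrm{GF}[K;I,U]$ of width 3.*

*Proof.* We adapt the argument for $u=j=0$ in [4]. Both problems are undecidable for sentences $\forall x,y\,\exists z\,\psi$ with $\psi$ quantifier-free over equality and unary and binary predicates [8, 2]. Take $u\le j<K$ violating tameness. Give all argument positions level $j$, and let $\psi'$ be $\psi$ with $E_u$ in place of equality. Consider
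$$\forall x,y\,(xE_jy\to xE_uy)\;\wedge\;\forall x,y\,(xE_Ky\to\exists z{\in}[x]_K\,\psi').$$
In a model, $E_u=E_j$ is a congruence, and the quotient of any $E_K$-class satisfies the original sentence. Conversely, expand a model of the original sentence by making $E_0,\dots,E_j$ the identity and the other $E_k$ universal. ∎

**Decidability.** Our main result is that this is the only obstruction.

**Theorem 3.** *Let $K\ge1$ and let $(I,U)$ be tame. Every satisfiable sentence of $\mathrm{GF}[K;I,U]$ has a model of $(K{+}2)$-exponential size, and satisfiability is $(K{+}2)$-ExpTime-complete. Both $K{+}2$ become $K{+}1$ if constants are forbidden, or if the width is bounded by a fixed number $\ge3$. With $K$ and the tame pair part of the input, satisfiability is Tower-complete.*

Two cases deserve mention.

- For $I=\{0,K\}$ and $U=[1,K]$, the whole equality-free logic of [4] is extended by predicates on the coarsest classes. By Proposition 2, no intermediate level can be added to it.
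- For $I=[0,K]$ and $U=\{K\}$, predicates may relate classes of all levels, in any combination.

Neither extension raises the complexity. For $K=0$ tameness is vacuous, so the criterion also agrees with the decidability of GF with equality.

**Two variables.** Let $\mathrm{FO}^2[c]$ be constant-free $\mathrm{FO}^2$ with equality, any number of nested equivalences, and unary and binary predicates whose profile entries are at most $c$. Identifications are unrestricted.

**Theorem 4.** *For every $c\ge1$, each satisfiable sentence of $\mathrm{FO}^2[c]$ has a model of $(c{+}1)$-exponential size, and satisfiability is $(c{+}1)$-NExpTime-complete. With $c$ part of the input, it is Tower-complete.*

The case $c=0$ is [7, Theorem 4]. So in GF every equivalence adds an exponential, while in $\mathrm{FO}^2$ only the congruences do.

### 1.2 Overview of Technical Sections

Section 2 presents structures as trees, and Section 3 gives an example. Section 4 proves the lower bounds. Sections 5 and 6 prove the upper bounds of Theorems 3 and 4, respectively. Section 7 discusses related work. Section 8 treats the Triguarded Fragment and two undecidable extensions.

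## 2 Preliminaries

Put $\mathfrak t(0,n)=n$ and $\mathfrak t(k{+}1,n)=2^{\mathfrak t(k,n)}$. A quantity is *$k$-exponential* in $n$ if it is at most $\mathfrak t(k,p(n))$ for a fixed polynomial $p$. We assume $K\le|\varphi|$.

**Trees.** The tree of a structure has the $E_k$-classes as its nodes of *level* $k$, and a root at level $K{+}1$. We identify elements with nodes of level 0. The set ${\uparrow}v$ consists of $v$ and its ancestors.

If $R$ has profile $(l_1,\dots,l_r)$ and each $v_i$ has level $l_i$, then $R(v_1,\dots,v_r)$ is a *fact*. It *mentions* the nodes $v_i$ and is *over* any set containing them. Every assignment of truth values to facts respects the profiles.

The root and the classes of constants are *named*, and $N$ denotes the set of named nodes.

## 3 Application in Ontology Languages

Let $E_1$ relate processes on one host and $E_2$ processes in one site. Let $\mathrm{peers}$ have profile $(2,2)$ and $\mathrm{cable}$ profile $(1,1)$. Consider three requirements.

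- Messages leave a site only for a peer:
$$\forall x,y\,\big(\mathrm{sends}(x,y)\to xE_2y\vee\mathrm{peers}(x,y)\big).$$
- The gateways of a site share a host:
$$\forall x,y\,\big(xE_2y\to\neg\mathrm{Gate}(x)\vee\neg\mathrm{Gate}(y)\vee xE_1y\big).$$
- Any two hosts of a site have a common neighbour in it:
$$\forall x,y\,\big(xE_2y\to\exists z{\in}[x]_2\,(\mathrm{cable}(x,z)\wedge\mathrm{cable}(z,y))\big).$$

The first two belong to $\mathrm{GF}[2;\{0,2\},\{1,2\}]$. The first and third belong to $\mathrm{GF}[2;\{0,1,2\},\{2\}]$. Both logics are decidable, but the logic that can both identify hosts and relate them is not.

## 4 Non-Elementary Lower Bounds

The lower bounds of [4] use identifications to make each value of a counter occur only once. We rework those counters, which go back to Stockmeyer [20], so that values may repeat. This gives hardness already for $I=\{0\}$ and $U=\varnothing$. We then show that congruences can replace the third variable.

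### 4.1 Implementing Large Counters

Let $\sim$ denote $E_K$ in the guarded case and the universal relation in the two-variable case. The axioms of this subsection are universally closed, and those with two free variables are relativised to $x\sim y$.

We give each $E_k$-class a value $\nu_k<\mathfrak t(k{+}1,n)$. On $\sim$-related pairs, the predicates $\mathit{Eq}_k$ and $\mathit{Suc}_k$ will express equality and cyclic successor of values. The predicate $Z_k$ will mark the value zero.

The value $\nu_0$ is written in $n$ unary predicates, and its three tests have quantifier-free definitions. For $k\ge1$, bit $i$ of $\nu_k$ is the truth value of $B_k$ on the elements of the class with $\nu_{k-1}=i$. Carries are stored in $C_k$. The axioms for level $k$ are
$$\begin{aligned}
&\exists y{\in}[x]_k\ \mathit{Suc}_{k-1}(x,y),\\
&xE_ky\wedge\mathit{Eq}_{k-1}(x,y)\to(B_k(x)\leftrightarrow B_k(y)),\\
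&Z_{k-1}(x)\to C_k(x),\\
&xE_ky\wedge\mathit{Suc}_{k-1}(x,y)\wedge\neg Z_{k-1}(y)\to\big(C_k(y)\leftrightarrow C_k(x)\wedge B_k(x)\big),\\
&Z_k(x)\leftrightarrow\forall y\,(xE_ky\to\neg B_k(y)).
\end{aligned}$$
The first makes every position occur in every $E_k$-class. The next three make $B_k$ and $C_k$ depend only on the class and the position.

It remains to define $\mathit{Eq}_k$ and $\mathit{Suc}_k$. Each is a predicate $H(x,y)$ saying that a formula $\chi(x',y')$ holds for all $x'E_kx$ and $y'E_ky$ at equal positions. Here $\chi(x,y)$ is $B_k(y)\leftrightarrow B_k(x)$ for equality, and $B_k(y)\leftrightarrow(B_k(x)\oplus C_k(x))$ for successor.

**Three variables, plain predicates.** Write $\mathrm{Next}_k[W](x,y)$ for
$$\exists x'{\in}[x]_k\big(\mathit{Suc}_{k-1}(x,x')\wedge\exists y'{\in}[y]_k(\mathit{Suc}_{k-1}(y,y')\wedge W(x',y'))\big).$$
With a fresh $W$, impose
$$\begin{aligned}
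\neg H(x,y)&\to\exists x'{\in}[x]_k\,\exists y'{\in}[y]_k\,(\mathit{Eq}_{k-1}(x',y')\wedge\neg\chi(x',y')),\\
H(x,y)&\to\exists y'{\in}[y]_k\,(\mathit{Eq}_{k-1}(x,y')\wedge W(x,y')),\\
W(x,y)&\to\chi(x,y)\wedge\mathrm{Next}_k[W](x,y).
\end{aligned}$$
If $H$ fails, the first axiom supplies a position violating $\chi$. If $H$ holds, $W$ visits all positions. Three variable names suffice.

**Two variables, congruences.** Give $H$ the profile $(k,k)$. Take fresh $L$ and $L'$ of profiles $(0,k)$ and $(k,0)$, and impose
$$\begin{aligned}
H(x,y)\wedge\mathit{Eq}_{k-1}(x,y)&\to\chi(x,y),\\
Z_{k-1}(x)&\to L(x,y),\\
L(x,y)\wedge\mathit{Eq}_{k-1}(x,y)\wedge\chi(x,y)&\to L'(x,y),\\
L'(x,y)\wedge\mathit{Suc}_{k-1}(y,x)&\to L(x,y)\wedge(Z_{k-1}(x)\to H(x,y)).
\end{aligned}$$
Suppose that $\chi$ holds at all positions for two classes. If $L$ holds with $x$ at position $i$, then $L'$ holds with $y$ at position $i$. By invariance, $L$ then holds with $x$ at position $i{+}1$. The last position forces $H$. The converse is the first axiom.

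To satisfy the axioms, let $L$ say that $\chi$ holds at all positions below that of $x$. Let $L'$ say that it holds up to and including that of $y$.

By induction on $k$, both versions force the intended meaning. Both can be satisfied when each $E_k$-class consists of one $E_{k-1}$-class per position. The axioms have length polynomial in $n$ and the number of levels, and contain no identifications.

### 4.2 Complexity Lower Bounds

**Guarded case.** Use the counters up to $\nu_{K-1}$. Take an alternating machine that uses $\mathfrak t(K,n)$ cells and halts on all branches. The state is written in the scanned cell. The two transition rules $\delta_1,\delta_2$ compute the new content of a cell from its *window*, the contents of the cell and its two neighbours.

Each $E_K$-class encodes a configuration. Every element carries one window, and $E_K$-guarded axioms make windows agree along $\mathit{Eq}_{K-1}$ and overlap along $\mathit{Suc}_{K-1}$. Unary predicates $G_1,G_2$ are constant on each class. A universal state implies $G_1\wedge G_2$, an existential state implies $G_1\vee G_2$, and rejecting states are forbidden. For $i=1,2$, add
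$$\begin{aligned}
&\forall x\,\big(Z_{K-1}(x)\wedge G_i(x)\to\exists y\,(Z_{K-1}(y)\wedge T_i(x,y))\big),\\
&\forall x,y\,\big(T_i(x,y)\to\text{“cell}(y)=\delta_i(\text{window}(x))\text{”}\wedge\mathrm{Next}_K[T_i](x,y)\big).
\end{aligned}$$
Finally, require a marked element at position zero. Pass unary markers along $\mathit{Suc}_{K-1}$ inside its class, stopping before zero, to spell the input followed by blanks.

An accepting computation tree yields a model with one class per node. Conversely, by induction on the remaining running time, every reachable configuration encoded in a model is accepting. By [3], this gives $(K{+}1)$-ExpTime-hardness for constant-free sentences of width 3.

With constants and unbounded width, we replace level 0 by the sentence of [4, Appendix A], which follows [19]. It has polynomial length, uses $E_K$ only as a guard, and defines the three tests for values below $\mathfrak t(2,n)$. This gives $(K{+}2)$-ExpTime-hardness.

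**Two-variable case.** Use the counters up to level $c$, with two copies $\nu^h_c,\nu^v_c$ of the last level. Require that every $x$ has some $y$ with $\mathit{Suc}^h_c\wedge\mathit{Eq}^v_c$ and some $y$ with $\mathit{Eq}^h_c\wedge\mathit{Suc}^v_c$. Then all points of the torus of side $\mathfrak t(c{+}1,n)$ occur.

Universal two-variable axioms give equal points equal tiles and neighbouring points matching tiles. Unary markers impose an initial row. This tiling problem is $(c{+}1)$-NExpTime-hard [2, Section 6.1].

Both constructions are uniform in the number of levels, so they also give Tower-hardness.

## 5 Upper Bound

Fix $K\ge1$ and a tame pair $(I,U)$, and let $c=\max(I\setminus\{K\})$. Call the levels $0,\dots,c$ *low*, the levels $c{+}1,\dots,K{-}1$ *middle*, and level $K$ *top*. No identification is low, and no profile has a middle entry.

We shall duplicate low nodes and count middle nodes. The new difficulty is that the atoms on different pairs of elements can no longer be chosen independently, because the pairs share the facts about their ancestors. We handle it by recording how the children of a node look from another node.

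### 5.1 Normal Form and Types

We may assume that $\varphi$ is a conjunction of *clauses*
$$\forall\bar x\,\big(\gamma(\bar x)\to\exists y\,\psi(\bar x,y)\big).$$
Here $\psi$ is quantifier-free, and $\exists y$ may be bounded or vacuous. The formula $\gamma$ is a guard, or $\top$ if $\bar x$ is empty.

To obtain this form, name each quantified subformula $\chi(\bar x)$, innermost first, by a fresh plain predicate $P_\chi$. For existential $\chi$, add $\forall\bar x\,(P_\chi\to\chi)$. For $\chi=\forall\bar y\,(\gamma\to\psi)$, add $\forall\bar x\bar y\,(\gamma\to\neg P_\chi\vee\psi)$. Also add the clause $\exists y\,\top$. This preserves satisfiability over each domain, keeps a bounded width bounded, and introduces no constants or identifications.

Let $m\ge2$ be the width plus one, and let $n=\max(|\varphi|,m)$.

**Lemma 5.** *If $\varphi$ is satisfiable, it has a model in which every node of level in $[1,c{+}1]$ has an unnamed child, and every unnamed low node is mapped by automorphisms to infinitely many of its siblings.*

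*Proof.* Let $\mathfrak A\models\varphi$. On $A\times\mathbb N^{[0,c]}$, put $(a,s)E_k(b,t)$ if $aE_kb$ and $s_i=t_i$ for all $i\in[k,c]$. Pull the other predicates back along the projection to $A$; their profiles are respected. Interpret a constant $d$ as $(d^{\mathfrak A},\bar0)$.

By induction, a formula true of a projected tuple is true of the tuple. Negated distinguished atoms and guards cause no problem, as the projection preserves each $E_k$. Identifications occur only for $k>c$, where it also reflects $E_k$. A witness for $\exists y{\in}[t]_k$ receives the second component of $t$.

A node of low level $j$ is given by a class of $\mathfrak A$ and numbers $s_j,\dots,s_c$. Varying $s_j$ yields infinitely many siblings, at most one of them named. Exchanging two unnamed ones, with their subtrees, is an automorphism. ∎

**Scopes.** A *scope* is a set $S=N\cup{\uparrow}v_1\cup\dots\cup{\uparrow}v_r$ with $r\le m$. Its *tips* are its unnamed nodes that have no child in $S$. The *support* of a fact is the least scope containing its arguments. The *type* of a scope is its isomorphism type, including the levels, the parent relation, the constants and the facts over it.

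**Spectra.** The root is a *viewpoint* for every node $p$. If $p$ is low, so is every low node $s\notin{\uparrow}p$ whose level is at least that of $p$.

Let $v$ be an unnamed child of $p$. The *description of $v$ from $s$* lists the true facts over $N\cup{\uparrow}v\cup{\uparrow}s$ that mention $v$. Arguments are written formally, as the node of the appropriate level on the branch of $v$, of $s$, or of a constant.

We extend the signature in stages $j=0,\dots,K{-}1$. At stage $j$, for every possible description $\theta$ of a level-$j$ node and every $i\in[1,m]$, add a predicate $\mathit{Sp}_{\theta,i}(p,s)$. Here $p$ has level $j{+}1$ and $s$ is a viewpoint for $p$. Its intended meaning is:

> $p$ has at least $i$ unnamed children whose description from $s$ is $\theta$.

If $s$ is the root, we omit it, and the predicate is unary. Binary spectrum facts are formed only for viewpoints.

Predicates added at stage $j$ or later have no argument of level $j$, so later stages do not change earlier descriptions. Also, *every fact mentioning a middle node is unary*. From now on, types refer to the extended signature.

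**Lemma 6.** *The number of facts over a scope has a $(K{+}1)$-exponential bound $X\ge n$. The bound is $K$-exponential if $m$ is fixed or there are no constants.*

*Proof.* An argument position can be filled in at most $2n$ ways, both in a scope and in a description. Hence the number of facts before stage $j$ is at most $X_j$, where
$$X_0=n(2n)^m,\qquad X_{j+1}=X_j+mK\,2^{X_j}(2n)^m.$$
Taking $X=X_K$ settles the general case and the case of fixed $m$.

Suppose there are no constants. Binary spectrum predicates arise only at stages $j<c$. Together with the original predicates, they contribute at most $X_{K-1}$ facts. A description from the root involves no binary spectrum fact, and at most one fact for each other predicate. So the number $a_j$ of these other predicates before stage $j$ satisfies $a_0\le n$ and $a_{j+1}\le a_j+m2^{a_j}$. Now $X=X_{K-1}+ma_K$ suffices. ∎

### 5.2 Satisfiability Criterion

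A *witness* is a non-empty set $\Omega$ of types, all with the same named part, such that every $\tau\in\Omega$ satisfies the following.

- **(W1)** The type of every subscope of $\tau$ belongs to $\Omega$.
- **(W2)** If a non-root node $p$ has at least $i\ge1$ unnamed children in $\tau$ with description $\theta$ from $s$, then $\mathit{Sp}_{\theta,i}(p,s)$ holds in $\tau$.
- **(W3)** If $\mathit{Sp}_{\theta,i}(p,s)$ holds and $p$ has fewer than $i$ such children in $\tau$, then $\Omega$ contains an extension of $\tau$ by one more such child, provided that this leaves at most $m$ tips.
- **(W4)** If $p$ has level in $[1,c{+}1]$, then some $\mathit{Sp}_{\theta,1}(p)$ holds. Moreover, for such $p$, each $\mathit{Sp}_{\theta,1}(p,s)$ implies $\mathit{Sp}_{\theta,2}(p,s)$.
- **(W5)** If the domain of $\tau$ is $N\cup{\uparrow}\bar a$ and the elements $\bar a$ satisfy the guard of a clause, then some extension of $\tau$ in $\Omega$ contains an element as demanded by that clause.

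**Lemma 7.** *If $\varphi$ is satisfiable, it has a witness. If it has a witness, it has a model of size $2^{O(X^2)}$.*

**Completeness.** Take a model as in Lemma 5, give the spectrum predicates their intended meaning, and collect the types of all scopes. An automorphism that sends a child of $p$ to a sibling can be chosen, as in that lemma, to fix $N$ and all nodes of higher level. It therefore preserves descriptions from every viewpoint, which gives (W4). The other conditions are immediate.

### 5.3 Finite Model Property

We now prove the second half of Lemma 7. Fix a witness $\Omega$, and call a scope *admitted* if its type is in $\Omega$. We may take $X$ larger than any given absolute constant. Put $M=4^X$.

**The tree.** Start with the common named part $N$ and its facts, and proceed downwards.

- For every type in $\Omega$ with domain $N\cup\{t\}$, where $t$ is an unnamed top node, add a *batch* of $M$ top nodes. Each receives the facts of $t$ over $N\cup\{t\}$.
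- Let $p$ have level in $[c{+}2,K]$. For each $\theta$, let $i$ be the largest number such that $\mathit{Sp}_{\theta,i}(p)$ holds, or 0 if there is none. Give $p$ exactly $i$ unnamed children with the unary facts $\theta$.
- Give every node of level in $[1,c{+}1]$ a *batch* of $M$ unnamed children.

The facts decided so far are *fixed*, and all others are *open*. Every node has at most $n+2^XM$ children, so there are $2^{O(X^2)}$ nodes.

**A random draft.** A *request* consists of a scope $S$, a batch whose parent lies in $S$, and truth values for the open facts over $S\cup\{w\}$ that mention $w$. Here $w$ stands for a node of the batch outside $S$, and $S\cup\{w\}$ must be a scope.

Give every open fact a *draft value* by an independent fair coin. A request has at least $M-m$ candidates $w$. They concern disjoint sets of at most $X$ facts each. So the probability that no candidate has the requested draft values is at most
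$$(1-2^{-X})^{M-m}\le e^{1-2^X}.$$
There are only $2^{O(X^3)}$ requests. Hence we can fix a draft that meets them all.

**Deciding the open facts.** A scope is *local* if it has at most one tip, or exactly two tips with a common top ancestor. Process all scopes in order of increasing size. At $S$, the only undecided facts over $S$ are the open facts with support $S$. Decide them by the first applicable rule.

- **(a)** If their draft values make $S$ admitted, use these values.
- **(b)** If $S$ is local, use any values that make $S$ admitted.
- **(c)** Make them all false.

**Claim 8.** *Rule (b) can always be carried out. Hence every local scope is admitted.*

*Proof.* We use induction on $|S|$. The scope $N$ is admitted. Otherwise, let $v$ be a tip of least level and $p$ its parent. Removing a tip from a local scope leaves a local scope, so $S\setminus\{v\}$ is admitted.

*Case 1: $v$ is top.* Then $S=N\cup\{v\}$, which is admitted by construction.

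*Case 2: $v$ is middle.* Then $v$ is one of exactly $i$ children of $p$ created with some description $\theta$, and $\mathit{Sp}_{\theta,i}(p)$ holds. Fewer than $i$ of them lie in $S\setminus\{v\}$. By (W3), some extension of $S\setminus\{v\}$ by such a child is in $\Omega$. All facts mentioning $v$ are unary, so this extension is the type of $S$.

*Case 3: $v$ is low and is the only tip.* By (W4) and (W3), some extension of $S\setminus\{v\}$ by a child of $p$ is in $\Omega$. All facts over $S$ mentioning $v$ are still undecided, so we can copy them from it.

*Case 4: $v$ is low and there is a second tip $w$.* Let $s$ be the parent of $w$ if that parent is low and not in ${\uparrow}p$. Otherwise, let $s$ be the root. By the choice of $v$, the node $s$ is a viewpoint for $p$.

Every fact over $S\setminus\{w\}$ that mentions $v$ is over $N\cup{\uparrow}v\cup{\uparrow}s$. Indeed, $v$ and $w$ have the same top ancestor, so any other node of $S\setminus\{w\}$ is middle. Hence these facts are determined by the description $\theta$ of $v$ from $s$.

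The scope $S\setminus\{w\}$ is admitted. By (W2) and (W4), the fact $\mathit{Sp}_{\theta,2}(p,s)$ is true. It is also a fact over $S\setminus\{v\}$, where $p$ has no unnamed child except possibly $w$. So (W3) gives a type in $\Omega$ that extends $S\setminus\{v\}$ by a child of $p$ with description $\theta$ from $s$.

Identify that child with $v$. The type agrees with all decided facts, both over $S\setminus\{v\}$ and over $S\setminus\{w\}$. The remaining facts mention both $v$ and $w$. They are undecided, and we copy them from the type. ∎

**Claim 9.** *If $S$ is admitted and $\tau\in\Omega$ extends $S$, then some scope containing $S$ is isomorphic to $\tau$ over $S$.*

*Proof.* By (W1), we may assume that $\tau$ adds a single node $a$, with parent $p\in S$.

Suppose $a$ is middle, with description $\theta$. Let $i$ count the unnamed children of $p$ with this description in $\tau$. By (W2), $\mathit{Sp}_{\theta,i}(p)$ holds, so the tree has at least $i$ such children. One of them lies outside $S$, and it serves.

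Suppose $a$ is low or top. In the first case, take the batch below $p$. In the second, take the batch for the type of $N\cup\{a\}$. Choose $w\notin S$ in this batch whose draft values over $S\cup\{w\}$ are those of $a$ in $\tau$. Its fixed facts are correct by the choice of the batch.

Consider the scopes $S'$ with $w\in S'\subseteq S\cup\{w\}$, in order of increasing size. Inductively, the decided facts over $S'$ agree with $\tau$. So the draft values make $S'$ a copy of a subscope of $\tau$, and rule (a) applies by (W1). Thus $S\cup\{w\}$ is as required. ∎

**Soundness.** Let $\mathfrak B$ be the structure on the nodes of level 0 given by the tree and its facts. Suppose $\bar b$ satisfies the guard $\gamma$ of a clause, and put $S=N\cup{\uparrow}\bar b$.

If $\gamma$ is $\top$ or distinguished, then $S$ is local. If $\gamma$ is plain, then either $S=N$, or $S$ is the support of a true open fact and so was not handled by rule (c). In all cases $S$ is admitted.

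Now (W5) and Claim 9 provide the element demanded by the clause. In particular, the clause $\exists y\,\top$ makes $B$ non-empty. Hence $\mathfrak B\models\varphi$, which proves Lemma 7. ∎

### 5.4 Decision Procedure

For each possible named part, start with all types having that part. Repeatedly delete a type that violates one of (W1)–(W5). Accept if some run ends with a non-empty set.

A surviving non-empty set is a witness. Conversely, the conditions only ever demand the presence of other types, so no member of a witness is deleted in the run for its named part.

There are at most $2^{X+\mathrm{poly}(n)}$ types, and the running time is polynomial in this bound. For variable $K$, the bound is a tower of height $O(|\varphi|)$. Together with Lemmas 6 and 7 and Section 4, this proves Theorem 3.

## 6 Upper Bound for Two Variables

In $\mathrm{FO}^2[c]$, identifications can forbid duplication. We instead shrink the $E_1$-classes and then remove the lowest level. The following lemma extends the small-substructure method of Kieroński and Otto [13] to congruences. As usual [11], we assume the normal form
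$$\varphi=\forall x,y\,\psi_0\wedge\textstyle\bigwedge_{l=1}^r\forall x\,\exists y\,\psi_l,$$
with each $\psi_l$ quantifier-free. Let $n=|\varphi|$ and $1\le c\le K$.

**Lemma 10.** *If $\varphi$ is satisfiable, it has a model whose $E_1$-classes have size $2^{O(n^2)}$.*

*Proof.* Take a countable model $\mathfrak A$, with witness functions $f_1,\dots,f_r$. We first replace a single $E_1$-class $C$. Temporarily add plain unary predicates $M_l$ marking the $a\in C$ with $f_l(a)\in C$. In this proof, 1-types and 2-types are the usual atomic types of elements and of pairs of distinct elements. There are $2^{O(n)}$ of them.

**Views.** Let $H$ be the tree of all classes of level at most $c$ that meet $A\setminus C$, placed under a new root. Each of its branches has $c{+}2$ nodes.

For $a\in C$ and $h\in H$ of level $j$, let $\mathrm{view}(a,h)$ consist of the 1-type of $a$ and the truth values of those atoms $R(a,b)$ and $R(b,a)$ in which $b\in h$ occupies a position of level at least $j$. The choice of $b$ does not matter. At the root, the view is the 1-type alone.

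A view determines the views at all ancestors. For a fixed leaf $b$, the view $\mathrm{view}(a,b)$ and the 2-type $\mathrm{tp}(a,b)$ determine each other.

**Plans.** Let $H_0$ contain just the root. For $i=1,\dots,c{+}2$, define two sets.

- $D_i\subseteq C$ contains, for every $h\in H_{i-1}$, one element for each value of $\mathrm{view}(\cdot,h)$.
- $H_i$ is $H_{i-1}$ together with the branches to all $f_l(a)\notin C$ with $a\in D_i$.

A *plan* is a triple $e=(i,a,\beta)$ with $a\in D_i$ and $\beta$ a 2-type. There are $2^{O(n^2)}$ plans.

Define $e[h]\in C$ from the root downwards. If $h\in H_i$, put $e[h]=a$. Otherwise, let $h'$ be the parent of $h$. Choose $e[h]$ with the same view at $h'$ as $e[h']$ and, if possible, with the view at $h$ prescribed by $\beta$. Then, for every leaf $b$ below a node $h$,
$$\mathrm{view}(e[b],h)=\mathrm{view}(e[h],h).\tag{$*$}$$

We claim that for all $b\notin C$ and $a'\in C$, some plan $e$ satisfies $\mathrm{tp}(e[b],b)=\mathrm{tp}(a',b)$. Let $h_i$ be the lowest node of $H_i$ on the branch to $b$. The $c{+}3$ nodes $h_0,\dots,h_{c+2}$ descend weakly, so $h_{i-1}=h_i$ for some $i$. Choose $a\in D_i$ with the same view at $h_i$ as $a'$, and put $e=(i,a,\mathrm{tp}(a',b))$.

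Below $h_i$, the branch lies outside $H_i$. Inductively, $a'$ meets both requirements at each step there, so $e[h]$ has the same view at $h$ as $a'$. At $h=b$ this proves the claim.

**The new class.** Apply the small-model construction of [11] to $\mathfrak A{\restriction}C$ and the sentences $\forall x\,\exists y\,(M_l(x)\to\psi_l)$. It gives a model $\mathfrak C'$ of these sentences of size $2^{O(n)}$, which realises the same 1-types as $\mathfrak A{\restriction}C$ and no new 2-types (see also [13]).

If a 1-type occurs twice in $C$, an element of $C'$ with that type can be duplicated. Join the copy to the original by a 2-type realised between two such elements of $C$. Duplicate until each $d\in C'$ can be given a plan $e_d=(i,a,\beta)$, with $a$ of the same 1-type as $d$, so that all plans of repeated 1-types are used.

For a 1-type occurring once in $C$, a single plan suffices, since all its plans have the same values $e[h]$. The size of $C'$ is now $2^{O(n^2)}$.

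Replace $C$ by $\mathfrak C'$. For $d\in C'$ and $b\notin C$, set
$$\mathrm{tp}(d,b)=\mathrm{tp}^{\mathfrak A}(e_d[b],b).$$

**Verification.** The set $C'$ takes the place of $C$ in the hierarchy. No new types occur, so $\psi_0$ holds. By the claim, every outside element realises the same 2-types with $C'$ as it did with $C$, and keeps its witnesses.

Let $d\in C'$ have the plan $(i,a,\beta)$. If $M_l(d)$ holds, then $d$ has a witness in $C'$. Otherwise $f_l(a)\in H_i$, so $e_d[f_l(a)]=a$, and $f_l(a)$ is a witness for $d$.

Profiles of unary predicates are respected because no new 2-types occur. For a binary predicate, by symmetry it suffices to compare $R(d,b)$ with $R(d,b')$, where the second position has level $j\ge1$ and $bE_jb'$.

- If $d\notin C'$, both atoms are copied from atoms of $\mathfrak A$ with first argument $d$ and $E_j$-equivalent second arguments.
- If $d\in C'$ and $dE_jb$, both agree with $R(d,d)$, since all 2-types come from $\mathfrak A$.
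- Otherwise $b$ and $b'$ lie outside $C'$, below one level-$j$ node of $H$, and $(*)$ applies.

Finally, replace all classes one after another. Facts among replaced classes never change again. An element of a replaced class that has a witness in some class keeps one when that class is replaced. So the limit structure is the required model. ∎

**Proof of Theorem 4.** Let $L$ be the bound of Lemma 10. Regard an element as a pair $(x,s)$ of an $E_1$-class and an index $s\in[1,L]$. Unary predicates record which indices are in use, and index 1 always is.

Translate $\varphi$ into a sentence $\varphi'$ about classes.

- Quantification over indices becomes a conjunction or disjunction.
- Each $R$ is split into one predicate for every choice of indices at its level-0 positions. Positive profile entries decrease by one.
- For $k\ge1$, the symbol $E_k$ becomes $E_{k-1}$.
- The atom $(x,s)=(y,t)$ becomes $x=y$ if $s=t$, and $\bot$ otherwise.

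Then $\varphi'\in\mathrm{FO}^2[c{-}1]$ has length $2^{O(n^2)}$. By Lemma 10, it is satisfiable if $\varphi$ is. Every model of $\varphi'$ yields a model of $\varphi$ at most $L$ times as large.

After $c$ rounds, we have a sentence of $c$-exponential length with plain predicates only. If satisfiable, such a sentence has a model of size exponential in its length [7, Theorem 4]. This gives the size bound, and guessing a model gives the upper complexity bounds. The lower bounds were proved in Section 4. ∎

## 7 Related Work

**Guarded logics.** Our unary spectrum predicates are iterated versions of the class-sorts and truncated class-spectra of [4]. That paper eliminates one equivalence at a time and obtains finite models from [14]. Drawing types at random and keeping the compatible ones is the method of Gurevich and Shelah [12], extended to guarded logics by Fiuk [5]. The additions here are the spectra relative to a viewpoint and their use in Claim 8.

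**Other uses of equivalences.** In logics with equivalence guards [15], the equivalences occur only as guards. Our bounded quantifier is more liberal, as its scope may contain further free variables. Maslov's class with one equivalence relation is decidable [6].

**Logics over trees.** Products of modal logics relate inner nodes of two trees. Marx and Mikulás [18] construct finite models for several such products, and Göller, Jung and Lohrey [9] prove non-elementary lower bounds. The restriction on identifications resembles Makkai's logic with dependent sorts [16], which quantifies over the objects above a given one but has no equality on base sorts.

## 8 Concluding Remarks

**Triguarded Fragment.** Let $\mathrm{TGF}[K;I,U]$, for $K\ge1$, also allow $\forall y\,\psi$ whenever $\psi$ has at most two free variables, as in [19]. If $u\le j$ for some $u\in U$ and $j\in I$, it is undecidable, by the proof of Proposition 2 without the relativisation to $E_K$. Otherwise it has the finite model property and is $(K{+}2)$-NExpTime-complete, or $(K{+}1)$-NExpTime-complete for fixed width at least 3.

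For the upper bound, guard the new quantifiers by $E_{K+1}$, interpret it as the universal relation, and add a constant. The resulting witness has no unnamed top node. Hence Section 5.3 builds a model with a single top class, and the bound $X_K$ suffices in place of $X_{K+1}$. For the lower bound, use the torus of Section 4.2 with $c=K$ and the three-variable counters, starting from succinct values in the general case.

**Guards must be plain.** Suppose a predicate $G$ of profile $(0,0,1)$ could be a guard. The sentence $\forall x,y\,(xE_1y\to G(x,y,x))$ makes $G$ true on all triples within a class. This embeds equality-free three-variable logic, which is undecidable [2].

**Congruences must be nested.** $\mathrm{FO}^2$ with two unrelated equivalences $E,F$ is decidable [13]. Invariant positions make it undecidable, by a grid encoding familiar from product logics [17].

Let $T_t(x,y)$ assign one tile $t$ to each pair. Let $P_t$ and $P'_t$ be invariant in their first argument under $E$ and $F$, respectively. Require $\forall x\,\exists y\,(xEy\wedge\neg A(y))$ and $\forall x\,\exists y\,(xFy\wedge A(y))$, together with
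$$\begin{aligned}
A(x)\wedge T_t(x,y)&\to P_t(x,y),\\
\neg A(x)\wedge P_t(x,y)&\to P'_t(x,y),\\
A(x)\wedge P'_t(x,y)&\to\textstyle\bigvee_{t'\text{ fits right of }t}T_{t'}(x,y).
\end{aligned}$$
Treat the vertical constraints symmetrically, in the second argument.

Every model contains a sequence $a_0\,E\,b_0\,F\,a_1\,E\,b_1\cdots$ with $A$ true at each $a_i$ and false at each $b_i$. The pairs $(a_i,a_j)$ then tile $\mathbb N^2$. Conversely, every tiling of $\mathbb N^2$ gives a model on such a path.
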